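\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amsthm, amssymb, natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\rd}{{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\dv}{{\rm div}}
\newcommand{\dimA}{\dim_{\rm A}}

\begin{document}

\title{Exact double shrinkage by posterior transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to improve a generalized Bayes estimator of a normal mean vector or matrix at every sample size $N$.
Matsuda, Komaki and Strawderman improved the singular value shrinkage prior by multiplying it by a scalar or column-wise shrinkage factor, but their dominance results are asymptotic.
We show that the dominance becomes exact when the additional shrinkage is applied to the posterior draws instead of the prior.
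This holds for every prior with finite marginal densities at all noise levels and every locally square integrable shrinkage that satisfies the asymptotic dominance condition in the weak sense.
For priors with a Lebesgue density, the risk reductions of order $N^{-2}$ that are compatible with exact dominance are precisely the weights of a Hardy inequality.
For Muckenhoupt $A_2$ priors satisfying a volume growth condition, we also determine the sets on which the risk can be reduced at order $N^{-1}$.
In prediction, the same construction improves the leave-one-out logarithmic score of every sample, and hence the Kullback--Leibler risk even when the model is misspecified.
Under posterior integrability conditions, this extends to non-normal models whose log-likelihood has Hessian bounded below.
\end{abstract}

\section{Introduction}
Let $Y^{(1)},\dots,Y^{(N)}$ be independent observations from ${\rm N}_d(\theta,I_d)$, and let $Y \sim {\rm N}_d(\theta,N^{-1}I_d)$ be their average, with density $p_N(y \mid \theta)$.
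An estimator is evaluated by its risk $R_N(\theta,\hat\theta)=\E_\theta[\|\hat\theta-\theta\|^2]$.
By a prior for this model we mean a nonzero Borel measure $\pi$ such that
\begin{align}
\int e^{-a\|\theta\|^2}\,\rd\pi(\theta)<\infty \quad \text{for every } a>0. \label{growth}
\end{align}
Equivalently, the marginal density $m_N(y)=\int p_N(y\mid\theta)\,\rd\pi(\theta)$ is finite for every real $N>0$.
We write $\E_\pi[\,\cdot\mid y]$ for the posterior expectation and $\hat\theta^\pi(y)=\E_\pi[\theta\mid y]=y+N^{-1}\nabla\log m_N(y)$ for the generalized Bayes estimator.
The case $d=np$ covers an $n\times p$ mean matrix $M$ under the Frobenius loss.

For $n\geq p+2$, \cite{MK} introduced the singular value shrinkage prior
\begin{align*}
\pi_{\rm SVS}(M)=\det(M^\top M)^{-(n-p-1)/2}
\end{align*}
as a Bayesian version of the estimator of \cite{EM72}.
It is superharmonic, so its generalized Bayes estimator $\hat M_{\rm SVS}$ is minimax.
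Using a condition of \cite{Brown71}, \cite{MKS} proved that $\hat M_{\rm SVS}$ is inadmissible for $p\geq2$.
They proposed the double shrinkage priors $\pi_{\rm SVS}h$, where $h(M)=\|M\|_{\rm F}^{-\gamma}$ or $h(M)=\prod_i\|M_{\cdot i}\|^{-\gamma_i}$.
Their argument rests on the pointwise expansion
\begin{align}
R_N(\theta,\hat\theta^\pi)-R_N(\theta,\hat\theta^{\pi h})=\frac{V(\theta)}{N^2}+o(N^{-2}),\qquad V=-\frac{2\,\dv(\pi X)}{\pi}-\|X\|^2, \label{expansion}
\end{align}
where $X=\nabla\log h$.
Differential inequalities such as $V\geq0$ are the basis of the asymptotic theory of admissibility and shrinkage \citep{Brown79,GS,Levit,Komaki06,Hartigan}.

The inequality $V>0$ does not imply that $\hat\theta^{\pi h}$ dominates $\hat\theta^\pi$ at any sample size.
For example, it holds for $\pi_{\rm SVS}$ and $h=\|M\|_{\rm F}^{-\gamma}$ when $p \geq 2$ and $0<\gamma<p^2+p$.
As $\gamma\uparrow p^2+p$, the denominator of the posterior mean diverges and its numerator stays bounded.
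By Fatou's lemma, the lower limit of the risk at $M$ is at least $\|M\|_{\rm F}^2$.
Thus the estimator is not even minimax for $\gamma$ near $p^2+p$, and by scale invariance this is so for all $N$ at once.
Exact improvements by a second shrinkage are known for particular baselines \citep{EM76,TK,BZ}.
They add a James--Stein term in $Y$ and use inequalities specific to the baseline estimator.

In this paper, we close the gap between asymptotic and exact dominance for an arbitrary prior.
We keep the posterior of $\pi$ and move each posterior draw by $X/N$:
\begin{align}
\hat\theta^X(y)=\E_\pi\left[\theta+\frac1N X(\theta)\,\Big|\,y\right]. \label{transport}
\end{align}
We call this operation posterior transport.
The results are as follows.
\begin{itemize}
\item If $X$ is locally square integrable and $V\geq0$ in the weak sense, then the risk of $\hat\theta^X$ is smaller than that of $\hat\theta^\pi$ by at least $N^{-2}\E_\theta[\E_\pi[V\mid Y]]$, for every $N$ and $\theta$ (Theorem~\ref{th_main}).
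No bound on the marginal density or its derivatives has to be checked.
\item If $\pi$ has a Lebesgue density, then a gain $V/N^2$ is compatible with dominance at every $N$ if and only if $\int Vu^2\,\rd\pi\leq4\int\|\nabla u\|^2\,\rd\pi$ for all test functions $u$.
Every such gain is attained by posterior transport (Theorem~\ref{th_hardy}).
\item Scalar and column-wise transport dominate $\hat M_{\rm SVS}$ for all $p\geq2$, $n\geq p+2$ and $N$, under the Frobenius loss and the matrix quadratic loss, over the full ranges of exponents in \cite{MKS} (Theorem~\ref{th_svs}).
\item For an $A_2$ prior satisfying the growth condition \eqref{volume}, a gain of order $N^{-1}$ is possible on a manifold where $NR_N(\theta,\hat\theta^\pi)$ tends to a constant $\rho$ if and only if $\rho$ exceeds the dimension of the manifold by more than two.
Theorem~\ref{th_first} treats arbitrary sets.
\item Posterior transport also gives exact dominance in prediction, whether or not the model is correct.
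This part covers non-normal models under a curvature bound and posterior integrability conditions (Theorem~\ref{th_pred} and its corollaries).
\end{itemize}
The estimator \eqref{transport} can be computed from a posterior sample for $\pi$.
We do not claim that it is generalized Bayes or admissible.

The closest earlier argument is the observation of \cite{Stein81} that superharmonicity passes from a prior to its marginal density.
We apply Gaussian convolution to the pair $(\pi,\pi X)$ instead.
Smoothing a density together with a flux is a standard device in optimal transport \citep[Section~8.1]{AGS}.
Other borrowed ideas are credited where they are used.

The rest of the paper has the following structure.
Section~\ref{sec_transport} proves the general results on estimation, and Section~\ref{sec_svs} applies them to $\pi_{\rm SVS}$.
Section~\ref{sec_first} studies gains of order $N^{-1}$.
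Section~\ref{sec_pred} deals with prediction.
Two estimates for $A_2$ priors are proved in the Appendix.

\section{Improvement by posterior transport}\label{sec_transport}
Here, we show that the asymptotic dominance condition yields exact dominance, and then prove a converse.
We take $N\geq1$, and $c,C$ denote positive constants that may change from line to line.
Let $C_c^1$ be the space of compactly supported $C^1$ functions.
Fix $\chi\in C_c^1$ with $0\leq\chi\leq1$ and $\chi=1$ near the origin, and put $\chi_k(x)=\chi(x/k)$.

The function $\Phi(y)=N^{-1}\log\int\exp(Ny^\top\theta-N\|\theta\|^2/2)\,\rd\pi$ is convex with gradient $\hat\theta^\pi$.
From \eqref{growth}, $-C(1+\|y\|)\leq\Phi(y)\leq\|y\|^2+C$ uniformly in $N$.
Therefore,
\begin{align}
\|\hat\theta^\pi(y)\|\leq C(1+\|y\|) \label{linear}
\end{align}
uniformly in $N$, and the risk of $\hat\theta^\pi$ is locally bounded.

Let $V:\R^d\to[0,\infty]$ be measurable.
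We call $X\in L^2_{\rm loc}(\pi;\R^d)$ a \emph{shrinkage field with gain $V$} if
\begin{align}
\int(\|X\|^2+V)f\,\rd\pi\leq2\int X^\top\nabla f\,\rd\pi\quad\text{for every nonnegative } f\in C_c^1. \label{field}
\end{align}
This is the weak form of $2\,\dv(\pi X)/\pi+\|X\|^2\leq-V$, as in \eqref{expansion}.
The field need not be a gradient.
Taking $f=u^2$ and using $4uX^\top\nabla u\leq\|X\|^2u^2/2+8\|\nabla u\|^2$, we obtain
\begin{align}
\int(\|X\|^2+2V)u^2\,\rd\pi\leq16\int\|\nabla u\|^2\,\rd\pi,\quad u\in C_c^1. \label{energy}
\end{align}

\begin{theorem}\label{th_main}
Let $\pi$ satisfy \eqref{growth} and let $X$ be a shrinkage field with gain $V$.
Then $\hat\theta^X$ in \eqref{transport} is well-defined and, for every $N$ and $\theta$,
\begin{align*}
R_N(\theta,\hat\theta^\pi)-R_N(\theta,\hat\theta^X)\geq\frac1{N^2}\E_\theta\big[\E_\pi[V\mid Y]+\tr\,\Cov_\pi(X\mid Y)\big].
\end{align*}
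\end{theorem}
\begin{proof}
Apply \eqref{energy} to $u=\chi_ke^{-a\|\theta\|^2}$ and let $k\to\infty$.
This shows that the measure $(\|X\|^2+V)\pi$ satisfies \eqref{growth}.
Hence $\bar X(y)=\E_\pi[X\mid y]$ is finite and smooth.
By dominated convergence, \eqref{field} extends from $f=\chi_kp_N(y\mid\cdot)$ to $f=p_N(y\mid\cdot)$.
Since $\nabla_yp_N=-\nabla_\theta p_N$,
\begin{align*}
2\,\dv(m_N\bar X)(y)=-2\int X^\top\nabla_\theta p_N(y\mid\theta)\,\rd\pi\leq-m_N(y)\,\E_\pi[\|X\|^2+V\mid y].
\end{align*}
With $U(y)=\E_\pi[V\mid y]+\tr\,\Cov_\pi(X\mid y)$, this reads
\begin{align}
2\,\dv\bar X+2\bar X^\top\nabla\log m_N+\|\bar X\|^2+U\leq0. \label{sure}
\end{align}

Fix $\theta$ and put $e=N(\hat\theta^\pi-\theta)=N(y-\theta)+\nabla\log m_N$.
Multiplying \eqref{sure} by $\chi_k(y)^2p_N(y\mid\theta)$ and integrating by parts in $y$, we obtain
\begin{align*}
\E_\theta[\chi_k^2(2\bar X^\top e+\|\bar X\|^2+U)]\leq4\E_\theta[\chi_k\bar X^\top\nabla\chi_k].
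\end{align*}
We have $\E_\theta[\|e\|^2]<\infty$ by \eqref{linear}.
The Cauchy--Schwarz inequality therefore bounds $\E_\theta[\chi_k^2\|\bar X\|^2]$ uniformly in $k$, so $\E_\theta[\|\bar X\|^2]<\infty$.
Letting $k\to\infty$ gives
\begin{align*}
N^2\big(R_N(\theta,\hat\theta^X)-R_N(\theta,\hat\theta^\pi)\big)=\E_\theta[2\bar X^\top e+\|\bar X\|^2]\leq-\E_\theta[U].
\end{align*}
\end{proof}

A first consequence is a James--Stein theorem for all scale invariant priors.

\begin{corollary}\label{cor_js}
Suppose that a prior satisfies $\pi(tS)=t^\alpha\pi(S)$ for all $t>0$ and Borel sets $S$, where $\alpha>2$.
If $0<\gamma<2(\alpha-2)$, then
\begin{align*}
\E_\pi\left[\left(1-\frac{\gamma}{N\|\theta\|^2}\right)\theta\,\Big|\,Y\right]
\end{align*}
has strictly smaller risk than $\hat\theta^\pi$ for every $N$ and $\theta$.
\end{corollary}
\begin{proof}
Since $\alpha>2$, the function $\|\theta\|^{-2}$ is locally $\pi$-integrable.
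For $\varphi\in C_c^1$, differentiating $\int\varphi(t\theta)\,\rd\pi=t^{-\alpha}\int\varphi\,\rd\pi$ gives $\int\theta^\top\nabla\varphi\,\rd\pi=-\alpha\int\varphi\,\rd\pi$.
Take $\varphi=f/(\|\theta\|^2+\eta)$ and let $\eta\downarrow0$.
It follows that $X=-\gamma\theta/\|\theta\|^2$ satisfies \eqref{field} with $V=\gamma(2\alpha-4-\gamma)/\|\theta\|^2>0$.
\end{proof}

The block-wise Stein prior with block sizes $d_b$ has $\alpha=\sum_b\min(d_b,2)$.
For this prior, the range of $\gamma$ in Corollary~\ref{cor_js} is the one obtained asymptotically in Appendix~C of \cite{MKS}.

The converse uses the following bound, whose last part is the symmetrization argument of \cite{Eaton}.
For a compactly supported Lipschitz function $u$, let
\begin{align*}
H_N(y)=N^2\,\frac{\|\Cov_\pi(u^2,\theta\mid y)\|^2}{\E_\pi[u^2\mid y]},
\end{align*}
with $0/0=0$.

\begin{lemma}\label{lem_gap}
If $\hat\theta=\hat\theta^\pi+g$ satisfies $R_N(\theta,\hat\theta)\leq R_N(\theta,\hat\theta^\pi)$ for every $\theta$, then
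\begin{align}
N^2\int\big(R_N(\theta,\hat\theta^\pi)-R_N(\theta,\hat\theta)\big)u^2\,\rd\pi&\leq\int H_Nm_N\,\rd y, \label{gap1}\\
N^2\int\E_\theta[\|g\|^2]\,u^2\,\rd\pi&\leq4\int H_Nm_N\,\rd y. \label{gap2}
\end{align}
Moreover, for independent posterior draws $\theta$ and $\theta'$,
\begin{align}
H_N(y)\leq N^2\E_\pi[(u(\theta)-u(\theta'))^2\|\theta-\theta'\|^2\mid y]. \label{gap3}
\end{align}
\end{lemma}
\begin{proof}
Let $a^2$ be the left-hand side of \eqref{gap2}, which is finite because both risks are locally bounded.
Let $b^2=\int H_Nm_N\,\rd y$.
The left-hand side of \eqref{gap1} is nonnegative and equals
\begin{align*}
N^2\int\big(2g^\top\Cov_\pi(u^2,\theta\mid y)-\|g\|^2\E_\pi[u^2\mid y]\big)m_N\,\rd y\leq2ab-a^2.
\end{align*}
This gives \eqref{gap1} and $a\leq2b$.
For \eqref{gap3}, apply the Cauchy--Schwarz inequality to
\begin{align*}
\Cov_\pi(u^2,\theta\mid y)=\tfrac12\E_\pi[(u(\theta)+u(\theta'))(u(\theta)-u(\theta'))(\theta-\theta')\mid y].
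\end{align*}
\end{proof}

\begin{theorem}\label{th_hardy}
Let $\pi$ satisfy \eqref{growth} and have a Lebesgue density, and let $V\geq0$ be measurable.
The following are equivalent.
\begin{itemize}
\item[(a)] $\int Vu^2\,\rd\pi\leq4\int\|\nabla u\|^2\,\rd\pi$ for every $u\in C_c^1$.
\item[(b)] There is a shrinkage field $X$ with gain $V$.
\item[(c)] There are estimators $\hat\theta_1,\hat\theta_2,\dots$ such that $R_N(\theta,\hat\theta_N)\leq R_N(\theta,\hat\theta^\pi)$ for every $N$ and $\theta$, and
\begin{align}
\liminf_{N\to\infty}N^2\big(R_N(\theta,\hat\theta^\pi)-R_N(\theta,\hat\theta_N)\big)\geq V(\theta) \label{second}
\end{align}
for $\pi$-almost every $\theta$.
\end{itemize}
In (c) one can take $\hat\theta_N=\hat\theta^X$, and then \eqref{second} holds at every point where the density is positive and both it and $V$ are finite and continuous.
\end{theorem}
\begin{proof}
We also write $\pi$ for the density.
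If $f\geq0$ is a density satisfying \eqref{growth} and $y$ is a Lebesgue point of $f$, then
\begin{align}
\int|f(y+N^{-1/2}z)-f(y)|e^{-a\|z\|^2}\,\rd z\to0\quad\text{for every }a>0. \label{lebesgue}
\end{align}
Indeed, this is standard for integrable $f$, and the contribution of $f$ outside the unit ball around $y$ vanishes by \eqref{growth}.

(b)$\Rightarrow$(c).
Let $\theta$ be a Lebesgue point of $\pi$ and $V\pi$ with $\pi(\theta)>0$.
From \eqref{lebesgue}, $\E_\pi[V\mid\theta+N^{-1/2}z]\to V(\theta)$ for every $z$.
Theorem~\ref{th_main} and Fatou's lemma give \eqref{second} and the last assertion.

(c)$\Rightarrow$(a).
By \eqref{gap1} and Fatou's lemma, it suffices to prove that
\begin{align}
\int H_Nm_N\,\rd y\to4\int\|\nabla u\|^2\,\rd\pi,\quad u\in C_c^1. \label{Hlimit}
\end{align}
Let $K$ be the closed unit neighborhood of the support of $u$.
From \eqref{linear},
\begin{align*}
H_N(y)m_N(y)\leq CN^2(1+\|y\|)^2\int p_N(y\mid\theta)u^2\,\rd\pi,
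\end{align*}
so the integral over the complement of $K$ tends to zero.
From \eqref{gap3}, $H_N\leq C\E_\pi[N^2\|\theta-y\|^4\mid y]$.
By Jensen's inequality, $H_N^2m_N\leq Cm_{N/2}$, so $\int_KH_N^2m_N\,\rd y$ is bounded.

Let $y$ be a Lebesgue point of $\pi$ with $\pi(y)>0$.
From \eqref{lebesgue}, the posterior distribution of $\sqrt N(\theta-y)$ converges to ${\rm N}_d(0,I_d)$ in total variation and with all moments.
If $u(y)\neq0$, then $N\Cov_\pi(u^2,\theta\mid y)\to2u(y)\nabla u(y)$, and so $H_N(y)\to4\|\nabla u(y)\|^2$.
If $u(y)=0$ and $\nabla u(y)=0$, then $H_N(y)\to0$ by \eqref{gap3}.
Since $\nabla u=0$ almost everywhere on $\{u=0\}$, we have $H_N\to4\|\nabla u\|^2$ almost everywhere with respect to $\pi$.
Also, $m_N\to\pi$ in $L^1(K)$.
Hence, for every $L>0$,
\begin{align*}
\int_K\min(H_N,L)m_N\,\rd y\to\int\min(4\|\nabla u\|^2,L)\,\rd\pi,\qquad\int_K(H_N-L)_+m_N\,\rd y\leq\frac CL.
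\end{align*}
Letting $L\to\infty$ proves \eqref{Hlimit}.

(a)$\Rightarrow$(b).
By (a), $V$ is locally $\pi$-integrable.
For nonnegative $f\in C_c^1$, let
\begin{align*}
\Psi_f(X)=\int\big((\|X\|^2+V)f-2X^\top\nabla f\big)\,\rd\pi.
\end{align*}
It is linear in $f$, and convex and continuous in $X\in L^2_{\rm loc}(\pi)$.
Apply (a) to $u_\eta=\sqrt{f+\eta}-\sqrt\eta$.
As $\eta\downarrow0$,
\begin{align*}
\Psi_f\left(\frac{\nabla f}{f+\eta}\right)\leq\int Vf\,\rd\pi-4\int\|\nabla u_\eta\|^2\,\rd\pi\leq\int V(f-u_\eta^2)\,\rd\pi\to0.
\end{align*}
Thus $\inf_X\Psi_f(X)\leq0$ for every $f$.

Choose nonnegative $f_1,f_2,\ldots\in C_c^1$, including every $\chi_k^2$, such that each nonnegative $f\in C_c^1$ is a $C^1$ limit of members of this family supported in a fixed ball.
For every $j$, there is $X_j$ with $\Psi_{f_i}(X_j)<1/j$ for all $i\leq j$.
Otherwise, we could separate $(-\infty,1/j)^j$ from the convex set
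\begin{align*}
\{t\in\R^j\mid \text{for some } X,\ t_i\geq\Psi_{f_i}(X)\text{ for all } i\leq j\},
\end{align*}
and obtain a convex combination $f$ of $f_1,\dots,f_j$ with $\inf_X\Psi_f(X)\geq1/j$.
As in \eqref{energy}, the inequalities $\Psi_{\chi_k^2}(X_j)\leq1$ for large $j$ bound $(X_j)$ in $L^2(\pi)$ on every ball.
A diagonal subsequence converges weakly on every ball to some $X$.
By weak lower semicontinuity, $\Psi_{f_i}(X)\leq0$ for all $i$, which gives \eqref{field}.
\end{proof}

The equivalence of (a) and (b) is a version of the known correspondence between Hardy inequalities and Riccati inequalities \citep[see][]{JMV}, and quadratic forms of this kind appear in second-order decision theory \citep{Levit}.
The statistical content of Theorem~\ref{th_hardy} is that dominance at every sample size costs nothing beyond (a), not even in the constant.

\section{Improvement on the singular value shrinkage prior}\label{sec_svs}
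Here, we add scalar and column-wise shrinkage to $\hat M_{\rm SVS}$ at the same time.
Let $r_0=\|M\|_{\rm F}$ and $r_i=\|M_{\cdot i}\|$ for $i=1,\dots,p$.
For $\gamma_0,\dots,\gamma_p\geq0$, not all zero, define
\begin{align}
\hat M_\gamma=\E_{\pi_{\rm SVS}}\left[M\left(I_p-\frac{\gamma_0}{Nr_0^2}I_p-\frac1N{\rm diag}\left(\frac{\gamma_1}{r_1^2},\dots,\frac{\gamma_p}{r_p^2}\right)\right)\,\Big|\,Y\right] \nonumber
\end{align}
and
\begin{align}
V_\gamma(M)=\frac{\gamma_0\big(2(p^2+p-2)-\gamma_0-2\sum_{i=1}^p\gamma_i\big)}{r_0^2}+\sum_{i=1}^p\frac{\gamma_i(2p-2-\gamma_i)}{r_i^2}. \label{Vgamma}
\end{align}
We also consider the matrix quadratic loss $(\hat M-M)^\top(\hat M-M)$ studied by \cite{MS}.

\begin{theorem}\label{th_svs}
Let $p\geq2$ and $n\geq p+2$.
\begin{itemize}
\item[(i)] If all numerators in \eqref{Vgamma} are nonnegative, then for every $N$ and $M$,
\begin{align*}
R_N(M,\hat M_{\rm SVS})-R_N(M,\hat M_\gamma)>N^{-2}\E_M[\E_{\pi_{\rm SVS}}[V_\gamma\mid Y]]\geq0.
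\end{align*}
\item[(ii)] If $\gamma_0+\dots+\gamma_p\leq2p-2$, then (i) applies and, for every $N$ and $M$,
\begin{align*}
\E_M[(\hat M_\gamma-M)^\top(\hat M_\gamma-M)]\preceq\E_M[(\hat M_{\rm SVS}-M)^\top(\hat M_{\rm SVS}-M)].
\end{align*}
\item[(iii)] If $\gamma_1,\dots,\gamma_p\leq p-1$ and $\gamma_0+\dots+\gamma_p=p^2+p-2$, then (i) applies and $V_\gamma$ is maximal: any $V\geq V_\gamma$ satisfying (c) of Theorem~\ref{th_hardy} for $\pi_{\rm SVS}$ equals $V_\gamma$ almost everywhere.
\end{itemize}
\end{theorem}
\begin{proof}
Write $\pi=\pi_{\rm SVS}$.
In polar coordinates for the columns,
\begin{align}
\rd\pi=\prod_{i=1}^pr_i^p\,\rd r_i\ \rd\nu, \label{polar}
\end{align}
where $\nu$ is a measure on the directions of the columns.
It is finite because $\pi$ is locally integrable.
Since $p\geq2$, every $r_i^{-2}$ is locally $\pi$-integrable.

Let $P_0=I_p$, and let $P_i$ be the projection onto the $i$th coordinate of $\R^p$.
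Then $r_i=\|MP_i\|_{\rm F}$, and $\hat M_\gamma$ is the posterior transport by $X=-\sum_{i=0}^p\gamma_iMP_i/r_i^2$.
For a $p\times p$ matrix $Q$ and $\varphi\in C_c^1$, a change of variables gives $\int\varphi(Me^{tQ})\,\rd\pi=e^{-(p+1)t\,\tr Q}\int\varphi\,\rd\pi$.
Therefore,
\begin{align*}
\int\tr((MQ)^\top\nabla\varphi)\,\rd\pi=-(p+1)(\tr Q)\int\varphi\,\rd\pi.
\end{align*}
For a unit vector $v\in\R^p$, take $Q=P_ivv^\top$ and $\varphi=f/(r_i^2+\eta)$, and let $\eta\downarrow0$.
By dominated convergence,
\begin{align*}
-\int\frac{\tr((MP_ivv^\top)^\top\nabla f)}{r_i^2}\,\rd\pi=\int\left(\frac{(p+1)\|P_iv\|^2}{r_i^2}-\frac{2\|MP_iv\|^2}{r_i^4}\right)f\,\rd\pi.
\end{align*}
Thus \eqref{field} holds with equality for the field $Xvv^\top$ and the function
\begin{align*}
V^{(v)}=2\sum_{i=0}^p\gamma_i\left(\frac{(p+1)\|P_iv\|^2}{r_i^2}-\frac{2\|MP_iv\|^2}{r_i^4}\right)-\|Xv\|^2.
\end{align*}
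Summing over an orthonormal basis of $\R^p$, we see that \eqref{field} holds with equality for $X$ and $V_\gamma$.
Since $X$ is not almost everywhere constant, its posterior covariance is nonzero.
Hence (i) follows from Theorem~\ref{th_main}.

From $\|MP_iv\|\leq r_i\|P_iv\|$ and the Cauchy--Schwarz inequality,
\begin{align*}
V^{(v)}\geq\left(2p-2-\sum_{i=0}^p\gamma_i\right)\sum_{i=0}^p\frac{\gamma_i\|P_iv\|^2}{r_i^2}.
\end{align*}
Under the condition of (ii), $Xvv^\top$ is therefore a shrinkage field.
Transport by it replaces $\hat M_{\rm SVS}v$ by $\hat M_\gamma v$ and leaves $\hat M_{\rm SVS}(I_p-vv^\top)$ unchanged.
Theorem~\ref{th_main} gives $\E_M[\|(\hat M_\gamma-M)v\|^2]\leq\E_M[\|(\hat M_{\rm SVS}-M)v\|^2]$ for every $v$, which is (ii).

For (iii), let $h=\prod_{i=0}^pr_i^{-\gamma_i}$, so that $X=\nabla\log h$.
With the one-dimensional cutoff $\chi$, put
\begin{align*}
w_k=\chi(k^{-1}\log r_0)\prod_{i=1}^p\chi(k^{-2}\log\omega_i),\qquad\omega_i=r_i/r_0,
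\end{align*}
and $u=h^{1/2}w_k\in C_c^1$.
From (a) of Theorem~\ref{th_hardy} for $V$ and the equality in \eqref{field} for $f=u^2$,
\begin{align}
\int(V-V_\gamma)hw_k^2\,\rd\pi\leq\int\|2\nabla u-uX\|_{\rm F}^2\,\rd\pi=4\int\|\nabla w_k\|_{\rm F}^2h\,\rd\pi. \label{ground}
\end{align}
By \eqref{polar}, the image of $h\pi$ under $M\mapsto(r_0,\omega)$ is proportional to $r_0\,\rd r_0\prod_i\omega_i^{p-\gamma_i}\rd\omega$, and $p-\gamma_i\geq1$.
On the support of $w_k$, we have $|\log r_0|\leq Ck$, $|\log\omega_i|\leq Ck^2$ and
\begin{align*}
\|\nabla w_k\|_{\rm F}^2\leq Cr_0^{-2}\Big(k^{-2}+k^{-4}\sum_{i=1}^p\omega_i^{-2}\Big).
\end{align*}
Hence the right-hand side of \eqref{ground} is $O(1/k)$.
Since $w_k\to1$ almost everywhere, Fatou's lemma gives $V=V_\gamma$ almost everywhere.
\end{proof}

Setting $\gamma_1=\dots=\gamma_p=0$ or $\gamma_0=0$ in \eqref{Vgamma} recovers the asymptotic gains in Theorems~3.1 and 4.1 of \cite{MKS}.
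By Theorem~\ref{th_hardy}, $\hat M_\gamma$ attains at least these gains at every $M$ of full rank.
Part (ii) contains the ranges in their Theorems~3.2 and 4.2.
Their best column-wise choice $\gamma_1=\dots=\gamma_p=p-1$ leaves room for scalar shrinkage with $\gamma_0=2p-2$.
The resulting gain is $(p-1)^2(\sum_i\|M_{\cdot i}\|^{-2}+4\|M\|_{\rm F}^{-2})$, and it is maximal by (iii).

\section{Improvement of order $N^{-1}$}\label{sec_first}
Here, we turn to the exceptional parameter values at which shrinkage changes the leading term of the risk.
The behavior of $\pi_{\rm SVS}$ at such points was raised as a problem in Appendix~A of \cite{MKS}.
We call $T\subset\R^d$ \emph{improvable} if there are estimators $\hat\theta_1,\hat\theta_2,\dots$ with $R_N(\theta,\hat\theta_N)\leq R_N(\theta,\hat\theta^\pi)$ for every $N$ and $\theta$, and
\begin{align*}
\liminf_{N\to\infty}N\big(R_N(\theta,\hat\theta^\pi)-R_N(\theta,\hat\theta_N)\big)>0\quad\text{for every }\theta\in T.
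\end{align*}

Let $B(x,r)$ be an open ball and $F_r$ the open $r$-neighborhood of a set $F$.
We assume that $\pi$ has a density satisfying Muckenhoupt's $A_2$ condition,
\begin{align}
\int_B\pi\,\rd\theta\int_B\pi^{-1}\,\rd\theta\leq A|B|^2\quad\text{for every ball }B, \label{A2}
\end{align}
where $A$ is a constant and $|B|$ is the volume, and that
\begin{align}
\sum_{l=0}^\infty\frac{4^l}{\pi(B(0,2^l))}<\infty. \label{volume}
\end{align}
Every positive superharmonic prior satisfies \eqref{A2}, because the mean value inequality gives $\pi(B)/|B|\leq2^d\pi(x)$ for $x\in B$.
Condition \eqref{volume} is the volume test for transience; see \cite{Roshka} for its relation to Brown's conditions.
From \eqref{A2} and the Cauchy--Schwarz inequality, $\pi$ is doubling:
\begin{align}
\pi(B(x,\lambda r))\leq A\lambda^{2d}\pi(B(x,r)),\quad\lambda\geq1. \label{doubling}
\end{align}

We call a bounded set $F$ \emph{thin} if there are $\kappa>2$ and $C$ such that
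\begin{align}
\pi(F_r\cap B(x,s))\leq C(r/s)^\kappa\pi(B(x,s)),\quad x\in F,\ 0<r\leq s\leq1. \label{thin}
\end{align}
By a finite covering, the upper limit $1$ can be replaced by any positive number.
The Assouad dimension $\dimA F$ is the infimum of those $a$ for which, for some $C$, every $F\cap B(x,s)$ is covered by $C(s/r)^a$ balls of radius $r\leq s$.
Conditions like \eqref{thin} are known to govern Hardy inequalities \citep{KZ,Lehrback}.

\begin{theorem}\label{th_first}
Assume \eqref{A2} and \eqref{volume}.
\begin{itemize}
\item[(i)] A set is improvable if and only if it is a countable union of thin sets.
\item[(ii)] Suppose that $\rho(\theta)=\lim_{N\to\infty}NR_N(\theta,\hat\theta^\pi)$ exists, along real $N$, for every $\theta\in T$.
Then $T$ is improvable if and only if it is a countable union of bounded sets $F$ with
\begin{align*}
\inf_{\theta\in F}\rho(\theta)>\dimA F+2.
\end{align*}
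\end{itemize}
\end{theorem}
\begin{proof}
First, suppose that $T=\bigcup_jF^{(j)}$ with thin sets $F^{(j)}$, and put $\varepsilon=N^{-1/2}$.
By Lemma~\ref{lem_thin}, there are $c_j>0$, independent of $N$, such that
\begin{align*}
V_N=N\sum_jc_j1_{F^{(j)}_\varepsilon}
\end{align*}
satisfies (a) of Theorem~\ref{th_hardy}.
Let $\hat\theta_N$ be the posterior transport by a shrinkage field with gain $V_N$.
By \eqref{doubling} and \eqref{moments}, the posterior probability of $B(\theta,\varepsilon)$ is at least $c$ when $\|Y-\theta\|\leq\varepsilon$.
Theorem~\ref{th_main} shows that the risk is nowhere increased and is reduced by at least $cc_j/N$ on $F^{(j)}$.

Next, suppose that $T$ is improvable by $\hat\theta_N=\hat\theta^\pi+g_N$.
It suffices to show that, for each integer $k \geq 1$, the set
\begin{align*}
F=\{\theta\in T\mid\|\theta\|\leq k,\ N(R_N(\theta,\hat\theta^\pi)-R_N(\theta,\hat\theta_N))\geq1/k\text{ for all }N\geq k\}
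\end{align*}
is thin.
Let $N\geq k$, $\theta\in F$ and $\|\theta_1-\theta\|\leq N^{-1/2}$.
From the Cauchy--Schwarz inequality,
\begin{align*}
\frac1k\leq2N\E_\theta[\|g_N\|\,\|\hat\theta^\pi-\theta\|]\leq2\big(N\E_{\theta_1}[\|g_N\|^2]\big)^{1/2}\left(N\int\|\hat\theta^\pi-\theta\|^2\frac{p_N(y\mid\theta)^2}{p_N(y\mid\theta_1)}\,\rd y\right)^{1/2}.
\end{align*}
The last factor is bounded, because $\|\hat\theta^\pi(y)-y\|\leq CN^{-1/2}$ by \eqref{moments}.
Therefore,
\begin{align}
N\E_{\theta_1}[\|g_N\|^2]\geq c\quad\text{for }\theta_1\in F_{N^{-1/2}}. \label{spread}
\end{align}

Fix $x\in F$ and integers $j>i$ with $4^i\geq k$.
Let $K=F\cap B(x,2^{1-i})$, let $t(\theta)$ be the distance from $\theta$ to $K$, and put
\begin{align*}
a_l=4^l\pi(K_{2^{-l}}),\qquad S_j=\sum_{l=i}^{j-1}\frac1{a_l},\qquad u=\sum_{l=i}^{j-1}\frac{\min\{1,(2-2^{l+1}t)_+\}}{a_l}.
\end{align*}
Then $u=S_j$ on $K_{2^{-j}}$.
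The terms of $u$ vary on disjoint ranges of $t$.
Hence, if $t(\theta)\leq t(\theta')$,
\begin{align*}
(u(\theta)-u(\theta'))^2\leq\|\theta-\theta'\|^2\sum_{l=i}^{j-1}4^{l+1}a_l^{-2}1_{K_{2^{-l}}}(\theta).
\end{align*}
If $Y\sim{\rm N}_d(\theta,N^{-1}I_d)$ and $\theta'$ is drawn from the posterior given $Y$, then $\|\theta-\theta'\|^4$ has mean at most $CN^{-2}$ by \eqref{moments}.
Thus \eqref{gap3} and the symmetry between $\theta$ and $\theta'$ give $\int H_Nm_N\,\rd y\leq CS_j$.
For $N=4^j$, \eqref{gap2} and \eqref{spread} now yield $a_jS_j^2\leq C_0S_j$, where $C_0$ does not depend on $x,i,j$.
Therefore $S_{j+1}\geq(1+1/C_0)S_j$, and since $S_{i+1}=1/a_i$,
\begin{align*}
a_j\leq C_0/S_j\leq C_0(1+1/C_0)^{-(j-i-1)}a_i.
\end{align*}
We have $F_{2^{-j}}\cap B(x,2^{-i})\subset K_{2^{-j}}$ and $K_{2^{-i}}\subset B(x,3\cdot2^{-i})$.
Together with \eqref{doubling}, this proves \eqref{thin} with $\kappa=2+\log_2(1+1/C_0)$, and (i) follows.

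Finally, we prove (ii).
Given $\eta>0$, any subset of $T$ splits into countably many bounded pieces $F$ with the following property: for some $\rho_0$ and $N_0$, we have $|NR_N(\theta,\hat\theta^\pi)-\rho_0|\leq\eta$ for all $\theta\in F$ and $N\geq N_0$.
On such a piece, \eqref{doubling} and \eqref{mass} give
\begin{align*}
c(r/s)^{\rho_0+\eta}\leq\frac{\pi(B(x,r))}{\pi(B(x,s))}\leq C(r/s)^{\rho_0-\eta},\quad x\in F,\ r\leq s\leq1.
\end{align*}
Take a maximal $r$-separated subset of $F\cap B(x,2s)$.
The balls of radius $2r$ around its points cover $F_r\cap B(x,s)$, and those of radius $r/2$ are disjoint subsets of $F_r\cap B(x,3s)$.
Summing their masses shows that $F$ is thin if $\dimA F<\rho_0-\eta-2$, and that \eqref{thin} implies $\dimA F\leq\rho_0+\eta-\kappa$.
Now split a thin set with $2\eta<\kappa-2$.
Each piece satisfies $\dimA F+2<\rho_0-\eta\leq\inf_F\rho$.
Conversely, split a set $F$ as in (ii) with $2\eta<\inf_F\rho-\dimA F-2$.
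Then each piece is thin.
Hence (ii) follows from (i).
\end{proof}

Thus the limiting risk of the baseline takes over the role that the dimension plays in Stein's phenomenon.
For $\pi_{\rm SVS}$, the criterion is explicit.

\begin{theorem}\label{th_rank}
Let $p\geq2$ and $n\geq p+2$.
If $M$ has rank $q$, then
\begin{align*}
NR_N(M,\hat M_{\rm SVS})\to\rho_q=np-(n-p-1)(p-q).
\end{align*}
A smooth submanifold $T$ consisting of matrices of rank $q$ is improvable for $\pi_{\rm SVS}$ if and only if $\dim T<\rho_q-2$.
\end{theorem}
\begin{proof}
The prior is superharmonic and $\pi_{\rm SVS}(B(O,r))=cr^{p^2+p}$, so \eqref{A2} and \eqref{volume} hold.
By orthogonal invariance, we may consider a point $M_0$ whose only nonzero block is a nonsingular upper left $q\times q$ block $\Lambda$.
For $M$ near $M_0$, let $S=M_{22}-M_{21}M_{11}^{-1}M_{12}$.
Block elimination writes $M$ as ${\rm diag}(M_{11},S)$ multiplied on both sides by matrices tending to the identity.
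Hence $\det(M^\top M)=(1+o(1))\det(\Lambda)^2\det(S^\top S)$ as $M\to M_0$.
Replacing $M_{22}$ by $S$ is a change of variables with unit Jacobian whose derivative at $M_0$ is the identity.
Therefore, as $\varepsilon\to0$, the measures $\varepsilon^{-\rho_q}\pi_{\rm SVS}(M_0+\varepsilon\,\cdot)$ converge vaguely to
\begin{align*}
c\det(Z_{22}^\top Z_{22})^{-(n-p-1)/2}\,\rd Z.
\end{align*}
This limit is locally finite, being the singular value shrinkage prior for the $(n-q)\times(p-q)$ block, or Lebesgue measure when $q=p$.
By \eqref{doubling}, Gaussian integrals against these measures also converge.
Thus the rescaled posterior means converge pointwise, and $NR_N(M_0,\hat M_{\rm SVS})$ converges by \eqref{moments} and dominated convergence.
Since $\pi_{\rm SVS}(B(M_0,\varepsilon))$ has exact order $\varepsilon^{\rho_q}$, the limit is $\rho_q$ by \eqref{mass}.

A manifold of dimension $k$ is a countable union of compact sets of Assouad dimension $k$.
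It is not a countable union of sets of smaller Assouad dimension, because these have zero $k$-dimensional Hausdorff measure.
The last assertion follows from Theorem~\ref{th_first}.
\end{proof}

The manifold of all matrices of rank $q$ has dimension $\rho_q-(p-q)(p-q+1)$.
Hence a submanifold of full-rank matrices is improvable exactly when its codimension is at least three.
Within rank $p-1$, it is improvable exactly when its codimension is positive.
The whole set of matrices of rank at most $p-2$ is improvable, and so is its union with the set of matrices having a zero column.
For $n=10$ and $p=3$, the values $\rho_0=12$, $\rho_1=18$ and $\rho_2=24$ agree with Figure~2 of \cite{MKS}.

\section{Bayesian prediction}\label{sec_pred}
Here, we apply posterior transport to predictive densities.
Exact dominance results in prediction have been obtained for specific models, including the normal \citep{Komaki01,GLX}, Poisson \citep{Komaki04} and gamma \citep{LK} models.
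For general models, \cite{Komaki06} gave an asymptotic theory.
The argument below integrates by parts only in the parameter, so it does not need normality.

Let $p(x\mid\theta)$ be positive densities that are $C^1$ in $\theta$ on an open set $\Theta\subset\R^d$, and let $\pi$ be a locally finite prior on $\Theta$.
For a vector field $\xi$ with $\theta+\xi(\theta)\in\Theta$, define
\begin{align*}
\hat p_\xi(x\mid x_1,\dots,x_N)=\E_\pi[p(x\mid\theta+\xi(\theta))\mid x_1,\dots,x_N].
\end{align*}
The Bayesian predictive density $\hat p_\pi$ is the case $\xi=0$.
When $x_1,\dots,x_{N+1}$ are independent with density $q$, the Kullback--Leibler risk is
\begin{align*}
R^{\rm KL}_N(q,\hat p)=\E_q\left[\log\frac{q(x_{N+1})}{\hat p(x_{N+1}\mid x_1,\dots,x_N)}\right].
\end{align*}
We write $\mathbf x=(x_1,\dots,x_{N+1})$, and $\mathbf x_{-j}$ for the sample without $x_j$.
Throughout this section, we consider samples for which the posteriors given $\mathbf x$ and each $\mathbf x_{-j}$ are proper.

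\begin{theorem}\label{th_pred}
Let $\xi$, $b$ and $G\geq0$ be locally $\pi$-integrable, and suppose that
\begin{itemize}
\item[(i)] $\log p(x\mid\theta+\xi(\theta))\geq\log p(x\mid\theta)+\xi(\theta)^\top\nabla_\theta\log p(x\mid\theta)-b(\theta)$ for all $x$ and $\theta$;
\item[(ii)] $(N+1)\int(b+G)f\,\rd\pi\leq\int\xi^\top\nabla f\,\rd\pi$ for every nonnegative $f\in C_c^1(\Theta)$;
\item[(iii)] there are $\zeta_k\in C_c^1(\Theta)$ with $0\leq\zeta_k\leq1$, $\zeta_k\to1$ pointwise and $\E_\pi[\,|\xi^\top\nabla\zeta_k|\mid\mathbf x]\to0$.
\end{itemize}
Then
\begin{align}
\frac1{N+1}\sum_{j=1}^{N+1}\log\frac{\hat p_\xi(x_j\mid\mathbf x_{-j})}{\hat p_\pi(x_j\mid\mathbf x_{-j})}\geq\E_\pi[G\mid\mathbf x]. \label{loo}
\end{align}
If the conditions on $\mathbf x$ hold almost surely under a density $q$, which need not belong to the model, then
\begin{align}
R^{\rm KL}_N(q,\hat p_\xi)+\E_q[\E_\pi[G\mid\mathbf x]]\leq R^{\rm KL}_N(q,\hat p_\pi). \label{KL}
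\end{align}
\end{theorem}
\begin{proof}
Write $\langle\cdot\rangle=\E_\pi[\,\cdot\mid\mathbf x]$ and $s_j=\nabla_\theta\log p(x_j\mid\theta)$, and let $Q_j$ be the $j$th logarithm in \eqref{loo}.
From Bayes' formula, (i) and Jensen's inequality, for large $k$,
\begin{align*}
Q_j=\log\left\langle\frac{p(x_j\mid\theta+\xi)}{p(x_j\mid\theta)}\right\rangle\geq\log\langle\zeta_ke^{\xi^\top s_j-b}\rangle\geq\log\langle\zeta_k\rangle+\frac{\langle\zeta_k(\xi^\top s_j-b)\rangle}{\langle\zeta_k\rangle}.
\end{align*}
Applying (ii) to $f=\zeta_k\prod_jp(x_j\mid\theta)$, we obtain
\begin{align*}
\sum_j\langle\zeta_k(\xi^\top s_j-b)\rangle\geq(N+1)\langle\zeta_kG\rangle-\langle\xi^\top\nabla\zeta_k\rangle.
\end{align*}
Sum the first inequality over $j$ and let $k\to\infty$.
Condition (iii) and Fatou's lemma give \eqref{loo}.

For \eqref{KL}, we may assume $R^{\rm KL}_N(q,\hat p_\pi)<\infty$.
Then the positive part of $Q_j=\log(\hat p_\xi/q)+\log(q/\hat p_\pi)$ is integrable, because $\E_q[\hat p_\xi/q]\leq1$.
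Since $\sum_jQ_j\geq0$, each $Q_j$ is integrable.
By exchangeability, each has mean $R^{\rm KL}_N(q,\hat p_\pi)-R^{\rm KL}_N(q,\hat p_\xi)$.
Taking expectations in \eqref{loo} proves \eqref{KL}.
\end{proof}

Passing from a leave-one-out inequality to a risk bound is a familiar step in learning theory \citep{FW}.
The point of \eqref{loo} is that the Stein effect is present in every individual sample.

\begin{corollary}\label{cor_pred}
Suppose that $\Theta=\R^d$ and that $\log p(x\mid\theta)+\beta\|\theta\|^2/2$ is convex in $\theta$ for every $x$, where $\beta>0$.
Let $X$ be a shrinkage field with gain $V$ and $\E_\pi[\|X\|\mid\mathbf x]<\infty$.
Then Theorem~\ref{th_pred} applies with
\begin{align*}
\xi=\frac{X}{\beta(N+1)},\qquad G=\frac{V}{2\beta(N+1)^2}.
\end{align*}
The posterior mean of $\|X\|$ is automatically finite in the normal model under \eqref{growth}, and in any model with bounded score.
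\end{corollary}
\begin{proof}
Condition (i) holds with $b=\beta\|\xi\|^2/2$, condition (ii) is \eqref{field}, and (iii) holds with $\zeta_k=\chi_k$.
For the normal model, integrability was shown in the proof of Theorem~\ref{th_main}.
For a bounded score, apply \eqref{energy} to $u=\chi_k\prod_jp(x_j\mid\theta)^{1/2}$ and let $k\to\infty$.
\end{proof}

The normal model has $\beta=1$.
With the fields of Theorem~\ref{th_svs}(i), we obtain predictive densities whose risk is at most that of the Bayesian predictive density for $\pi_{\rm SVS}$ at every $N$, and strictly smaller at every $M$ when $V_\gamma>0$.
The function $G=V_\gamma/(2(N+1)^2)$ reproduces the constants in the asymptotic Theorems~5.1 and 5.2 of \cite{MKS}.
The same fields work whenever the posteriors are proper if the entries have independent standard logistic errors ($\beta=1/2$) or Student $t$ errors with $\nu$ degrees of freedom ($\beta=1+1/\nu$).

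In exponential families, (i) is an equality when $b$ is a Kullback--Leibler divergence.
This gives a finite-sample form of the result of \cite{Komaki06}.
Let $J$ be the Fisher metric, with norm $\|\cdot\|_J$ and Laplacian $\Delta_J$.

\begin{corollary}
Let $p(x\mid\theta)=\exp(\theta^\top x-\psi(\theta))$ be a regular minimal exponential family with complete Fisher metric, and let $\pi$ be the Jeffreys prior.
Suppose that there is $\delta>0$ such that $\|v\|_J\leq\delta$ at $\theta$ implies $\theta+v\in\Theta$ and
\begin{align*}
D(\theta,v):=\psi(\theta+v)-\psi(\theta)-v^\top\nabla\psi(\theta)\leq\|v\|_J^2.
\end{align*}
Let $h>0$ be smooth with $\Delta_Jh\leq0$, and suppose that $X=J^{-1}\nabla\log h$ satisfies $\|X\|_J\leq L$.
If $0<t\leq\min\{\delta/L,1/(N+1)\}$, then Theorem~\ref{th_pred} applies with $\xi=tX$ and
\begin{align*}
G=-\frac{t\,\Delta_J\log h}{N+1}-D(\theta,tX)\geq t\left(\frac1{N+1}-t\right)\|X\|_J^2.
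\end{align*}
\end{corollary}
\begin{proof}
Conditions (i) and (ii) hold with equality for $b=D(\theta,tX)$, since $\dv(\pi X)/\pi=\Delta_J\log h$.
The lower bound on $G$ follows from $\Delta_J\log h\leq-\|X\|_J^2$.
A complete metric admits cutoffs $\zeta_k$ whose gradients tend to zero uniformly in that metric, which gives (iii).
\end{proof}

For $t=1/(N+1)$, the function $N^2G$ converges pointwise to $-2\Delta_J\sqrt h/\sqrt h$, the asymptotic gain of the prior $\pi h$ in \cite{Komaki06}.

\appendix

\section{Estimates for $A_2$ priors}
Here, we prove the two lemmas used in Section~\ref{sec_first}.
The second assertion of the first lemma is a pointwise analogue of the relation between Bayes risk and information dimension in \cite{WV}.

\begin{lemma}
Assume \eqref{A2}.
For every $k>0$, uniformly in $y$ and real $N \geq 1$,
\begin{align}
c\leq\frac{m_N(y)}{N^{d/2}\pi(B(y,N^{-1/2}))}\leq C,\qquad\E_\pi[\|\theta-y\|^k\mid y]\leq C_kN^{-k/2}. \label{moments}
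\end{align}
Moreover, uniformly in $\theta$ and $0<r\leq s\leq1$,
\begin{align}
\log\frac{\pi(B(\theta,s))}{\pi(B(\theta,r))}=\frac12\int_{s^{-2}}^{r^{-2}}R_N(\theta,\hat\theta^\pi)\,\rd N+O(1). \label{mass}
\end{align}
\end{lemma}
\begin{proof}
The lower bound on $m_N$ comes from the ball $B(y,N^{-1/2})$.
The upper bounds follow by summing over the shells $j-1\leq\sqrt N\|\theta-y\|<j$ and using \eqref{doubling}.
From \eqref{doubling} and \eqref{moments},
\begin{align*}
\E_\theta[\log m_N(Y)]=\log\big(N^{d/2}\pi(B(\theta,N^{-1/2}))\big)+O(1).
\end{align*}
The derivatives of $\log m_N$ in $y$ are bounded by \eqref{moments}.
Hence the heat equation and Stein's unbiased risk estimate give the identity of \cite{GLX},
\begin{align*}
\frac{\partial}{\partial N}\E_\theta[\log m_N(Y)]=\frac12\left(\frac dN-R_N(\theta,\hat\theta^\pi)\right).
\end{align*}
Integrating it proves \eqref{mass}.
\end{proof}

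The next lemma uses the telescoping argument that is standard for Hardy inequalities \citep[see][]{Lehrback}.

\begin{lemma}\label{lem_thin}
Assume \eqref{A2} and \eqref{volume}, and let $F$ be thin.
There is $C$ such that
\begin{align*}
\int_{F_\varepsilon}u^2\,\rd\pi\leq C\varepsilon^2\int\|\nabla u\|^2\,\rd\pi,\quad u\in C_c^1,\ 0<\varepsilon\leq1.
\end{align*}
\end{lemma}
\begin{proof}
Let $\mathcal E=\int\|\nabla u\|^2\,\rd\pi$, and let $u_B$ be the Lebesgue average of $u$ over $B$.
Suppose that two balls $B',B''$ lie in a ball $B$ of radius $r$ and have radii comparable to $r$.
The $L^1$ Poincar\'e inequality, the Cauchy--Schwarz inequality and \eqref{A2} give
\begin{align}
|u_{B'}-u_{B''}|^2\leq\frac{Cr^2}{\pi(B)}\int_B\|\nabla u\|^2\,\rd\pi. \label{poincare}
\end{align}

Fix a unit vector $v$ and let $B_l=B(2^lv,2^{l-1})$ for $l\geq0$.
The smallest balls containing $B_l\cup B_{l+1}$ have bounded overlap, and their masses are comparable to $\pi(B(0,2^l))$.
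Since $u_{B_l}=0$ for large $l$, summing the square roots of \eqref{poincare} and using the Cauchy--Schwarz inequality with \eqref{volume} gives $|u_{B_0}|^2\leq C\mathcal E$.
Applying \eqref{poincare} in a fixed ball containing $B_0$ and $F_2$, we obtain $|u_{B(x,1)}|^2\leq C\mathcal E$ for $x\in F_1$.
Since $\pi(F_\varepsilon)\leq C\varepsilon^\kappa$,
\begin{align}
\int_{F_\varepsilon}|u_{B(x,1)}|^2\,\rd\pi(x)\leq C\varepsilon^2\mathcal E. \label{top}
\end{align}

For $r\leq1$, we use \eqref{poincare}, Fubini's theorem, \eqref{doubling} and \eqref{thin} to obtain
\begin{align*}
\int_{F_\varepsilon}|u_{B(x,r/2)}-u_{B(x,r)}|^2\,\rd\pi(x)&\leq Cr^2\int\|\nabla u(z)\|^2\,\frac{\pi(F_\varepsilon\cap B(z,r))}{\pi(B(z,r))}\,\rd\pi(z)\\
&\leq Cr^2\min\{1,(\varepsilon/r)^\kappa\}\,\mathcal E.
\end{align*}
Since $\kappa>2$, the square roots of these bounds for $r=1,1/2,1/4,\dots$ sum to at most $C\varepsilon\mathcal E^{1/2}$.
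As $u_{B(x,r)}\to u(x)$ when $r\to0$, the lemma follows from \eqref{top} and the triangle inequality.
\end{proof}

\end{document}
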